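# Optimal Width for Affine-Tube Recovery: Construction and Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A single affine–activation layer can exclude competing samples that lie inside the convex hull of a target class. The Affine-Tube Recovery theorem of Wei, Qi, Yang and Shen achieves this when the samples lie in a tube defined by $m$ affine functions on $\mathbb R^d$. It uses two units per function and, for GELU and SiLU, needs a relative gap $\delta>1/2$ between the tube and the target. We obtain the same gain in directional linear separability for every $\delta>0$, at width $\max\{d,\,2+\min\{m,O(d/\delta^2)\}\}$. We then prove a matching lower bound: for $\delta\ge d^{-1/12}$, the worst-case width needed to recover a tube is $\Theta(d+\min\{m,d/\delta^2\})$. The lower bound places no restriction on weights, biases, or output margin. It holds for arbitrary activations on compact classes, and for ReLU already on finite samples. In a corresponding parameter range, sharing one layer among several classes saves only a constant factor in the worst case.

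## 1 Introduction

An injective affine map leaves linear separability unchanged, but it determines what the following activation can achieve. How wide must that map be to guarantee a prescribed improvement?

Wei et al. (2026) measure improvement by the directional linear separability measure (D-LSM). For a finite target collection $A$ and competing collection $B$, it is

$$
s(A,B)=1-\frac1{|A|}\min_{H\supseteq A}|B\cap H|,
$$

with the minimum taken over closed affine halfspaces. Their Affine-Tube Recovery theorem considers admitted competitors $R$ on which a sum of $m$ absolute values of affine functions is small. It constructs a layer that keeps all earlier exclusions, also excludes $R$, and therefore gains at least $|R|/|A|$. The width is at least $\max\{d+m,2m+1\}$. The authors leave open the tradeoff between width and recovery, and the benefit of sharing coordinates.

We determine the worst-case order of this width. The governing parameter is the relative gap $\delta$ between the values of the sum on $R$ and on $A$. Our contributions are:

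- **Recovery at every positive gap.** We obtain the same D-LSM gain under a weaker hypothesis, at a width bounded independently of $m$ and of the sample sizes (Theorem 3.2).
- **A matching lower bound.** For $\delta\ge d^{-1/12}$, no choice of activations or weights improves this width by more than a constant factor on compact classes. For ReLU the same holds on finite samples (Theorem 3.3).
- **The cost of multiclass recovery.** In the parameter range of Corollary 3.6, a layer shared by $K$ classes needs a constant times $K$ times the single-class width.

The upper bound is a short argument once a recent sparsification theorem is available. Most of the work goes into the lower bound.

## 2 Related Work

**Separation by nonlinear layers.** The closest result is that of Wei et al. (2026), whose anchor coordinate we reuse. An et al. (2015) construct separating ReLU layers from convex decompositions. Dirksen et al. (2022), Ghosal et al. (2022), and Liu and Yang (2026) study random layers. Liu and Yang also prove sharp width lower bounds for independent Gaussian weights. Our lower bound allows the weights to depend on the data.

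**Sparsification.** Reis and Rothvoss (2026) sparsify sums of absolute values in dimension $n$ to $O(n/\epsilon^2)$ terms, removing a logarithm from the bound of Talagrand (1990). This supplies the term $d/\delta^2$ in our construction. Lower bounds are known for cut sparsifiers (Andoni et al., 2014) and subspace embeddings (Li et al., 2019; Li, 2026). They concern approximation of function values, whereas a classifier needs only the correct sign and may use biases, cancellation, and other activations. For example, $d$ quadratic units separate concentric Euclidean spheres at any gap.

**Measures with equal projections.** Such measures are a classical obstruction to representation by sums of ridge functions (Kemperman, 1991; Ismailov, 2020). Our use of two spheres is in the spirit of the mean value theorem of Ásgeirsson (1937). To position them, we use a one-sided variant of the scaling arguments of Forster (2002) and Gurvits (2004), together with the concentration argument in Milman's (1971) proof of Dvoretzky's theorem.

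## 3 Tube Recovery: Construction and Obstruction

### 3.1 Tube Instances and Recovery Width

A *gated activation* is $\rho(t)=t\sigma(t)$, where $\sigma:\mathbb R\to[0,1]$ is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. ReLU, GELU, and SiLU are examples.

**Definition 3.1 (Tube instance).** Let $q$ be a nonconstant affine function on $\mathbb R^d$, and let

$$
D_G(x)=\sum_{i=1}^m|g_i(x)|,\qquad g_i(x)=p_i^\top x+\beta_i,\qquad \|p_i\|_2=1.
$$

Let $D_A>0$, $0<\delta\le1$, and $0\le\varepsilon\le(1-\delta)D_A$. A *tube instance with gap $\delta$* consists of compact sets

$$
A\subseteq\{q\le0,\ D_G\ge D_A\},\qquad R\subseteq\{q\le0,\ D_G\le\varepsilon\},\qquad E\subseteq\{q>0\},
$$

with $A$ and $R$ nonempty. An affine map $T:\mathbb R^d\to\mathbb R^h$ *recovers* the instance if some affine function of $\rho(T(x))$, called a *readout*, is negative on $A$ and positive on $R\cup E$.

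In the *sample setting* of Wei et al., $A$ and $B$ are finite, and $\{q\le0\}$ is a supporting halfspace attaining $s(A,B)$. One takes

$$
D_A=\min_A D_G,\qquad E=B\cap\{q>0\},\qquad R=B\cap\{q\le0,\ D_G\le\varepsilon\}.
$$

Their theorem assumes $\varepsilon<\alpha_\sigma^+D_A$, where $\alpha_\sigma^+=\inf_{t>0}\sigma(t)$. This constant is $1$ for ReLU and $1/2$ for GELU and SiLU. The theorem gives an injective recovering map of width $1+2m+d-r_0$, where $r_0$ is the dimension spanned by the normals of $q,g_1,\dots,g_m$. Their construction applies unchanged to compact sets.

Let $W_\rho(d,m,\delta)$ be the least $h$ such that every tube instance in $\mathbb R^d$ with at most $m$ functions and gap $\delta$ is recovered by an injective affine map into $\mathbb R^h$. Define $W^{\rm fin}_\rho\le W_\rho$ by restricting to the sample setting.

### 3.2 Recovery at Every Positive Gap

**Theorem 3.2 (Sparse-Tube Recovery).** There is an absolute constant $C$ with the following property. Let $\rho$ be gated, consider a tube instance with gap $\delta$, and put $r=\dim\operatorname{span}\{p_1,\dots,p_m\}$. For every

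$$
h\ \ge\ \max\bigl\{d,\ 2+\min\{m,\,Cr/\delta^2\}\bigr\},
$$

some injective affine $T:\mathbb R^d\to\mathbb R^h$ recovers the instance. In the sample setting, all previous exclusions are preserved and

$$
s\bigl(\rho(T(A)),\rho(T(B))\bigr)\ \ge\ s(T(A),T(B))+\frac{|R|}{|A|}\ =\ s(A,B)+\frac{|R|}{|A|}.
$$

The hypothesis is now just $\varepsilon<D_A$. It cannot be relaxed, since at equality a competitor may coincide with a target. The width never exceeds that of Wei et al., and is strictly smaller when $m\ge2$. The proof is in Appendix C.

### 3.3 Optimal Width

Write $m_\delta=\min\{m,d/\delta^2\}$.

**Theorem 3.3 (Optimal recovery width).** There are absolute constants $c,C>0$ such that, for all $d,m\ge1$, all $d^{-1/12}\le\delta\le1$, and every gated $\rho$,

$$
c\,(d+m_\delta)\ \le\ W_\rho(d,m,\delta)\ \le\ C\,(d+m_\delta).
$$

The lower bound persists if each unit may use its own locally bounded Borel activation. Both bounds also hold for $W^{\rm fin}_{\rm ReLU}$.

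The hard tubes are explicit. We define $K$ of them at once for later use. Let $n=\lfloor(d-1)/4\rfloor$ and write a point as $\xi=(t,x,y,z,z')\in\mathbb R\times(\mathbb R^n)^4$, ignoring at most three further coordinates. For positive integers $K,\Delta$ with $K\Delta\le n$, consider the edge-disjoint $\Delta$-regular bipartite graphs

$$
\mathcal E_j=\bigl\{(v,u)\in\mathbb Z_n^2:\ v-u\in\{(j-1)\Delta+1,\dots,j\Delta\}\bigr\},\qquad 1\le j\le K.
$$

Set

$$
D_j(\xi)=\sqrt7\,|t|+\frac1{n\Delta}\sum_{(v,u)\in\mathcal E_j}\ \sum_{s=\pm1}\bigl|x_u+sy_v+2z_v-sz'_u\bigr|. \tag{1}
$$

Then $(n\Delta/\sqrt7)D_j$ has the form $D_G$ with $3n\Delta$ normalized functions, of which $n\Delta$ equal $t$.

**Proposition 3.4 (Indistinguishable spheres).** There are absolute constants $\eta,c_1\in(0,1)$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $K\Delta\le n^{1/6}$, and $4h\le\eta nK\Delta$. Put $k=\lceil n^{3/5}\rceil$. For any subspaces $V_1,\dots,V_h\subseteq\mathbb R^d$ of dimension at most two, there are an index $j$ and affine maps $\xi^+,\xi^-:\mathbb R^{2k}\to\mathbb R^d$ such that:

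1. For every unit vector $\omega$,
$$
\xi^\pm(\omega)\in[-d/2,d/2]^d,\qquad \pm\bigl(D_j(\xi^\pm(\omega))-10\bigr)\ge\frac{c_1}{3\sqrt\Delta}.
$$
2. For $\omega$ uniform on the unit sphere, the orthogonal projections of $\xi^+(\omega)$ and $\xi^-(\omega)$ onto each $V_i$ have the same law.

One sphere is mapped entirely outside the tube and the other entirely inside. If $V_i$ contains the weight vector of unit $i$, every readout has the same mean on both, so it cannot separate them. Both properties are exact, which is why the size of the weights plays no role. The proposition is proved in Appendix D and the theorem in Appendix E.

For small gaps, the coefficient of $m$ in Theorem 3.2 is also optimal (Appendix E.4).

**Proposition 3.5 (Small gaps).** For $d,m\ge2$ and all sufficiently small $\delta>0$, depending on $m$,

$$
\max\{d,m\}\le W^{\rm fin}_{\rm ReLU}(d,m,\delta)\le\max\{d,m+2\}.
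$$

### 3.4 Shared Layers

**Corollary 3.6 (Multiclass Recovery).** There is an absolute constant $C_0$ such that the following holds. For gated $\rho$, any $K$ tube instances in $\mathbb R^d$ with at most $m$ functions and gap $\delta$ are recovered by one injective affine map of width $O(d+Km_\delta)$, with a separate readout for each.

If $m_\delta\ge C_0d$ and $K\le\delta^2d^{1/6}$, then width $\Omega(Km_\delta)$ is necessary in the worst case. For ReLU and $K\ge2$, this lower bound already holds for the one-vs-rest instances of a finite $K$-class dataset.

The proof is in Appendix E.3.

## 4 Conclusion

A positive gap is enough for affine-tube recovery with any gated activation. When the gap is at least $d^{-1/12}$, the worst-case width has order $d+\min\{m,d/\delta^2\}$. On compact classes, neither specially chosen activations nor arbitrarily large weights improve on a sparsified tube by more than a constant factor.

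## Appendix A. Limitations and Future Directions

**Range of the gap.** The exponent $1/12$ is not optimized. Some relation between $\delta$ and $d$ is needed: when $d=1$, a tube is an interval and three units always suffice.

**Finite samples.** For GELU and SiLU, we prove the lower bound on compact classes. Taking a finite net transfers it to finite samples if decisions must be constant on balls of any prescribed radius around the samples. Without that requirement, we prove the finite-sample bound only for ReLU. It cannot hold for every activation, since one unit with a tailored activation separates any two disjoint finite sets.

**Certificates and computation.** Theorem 3.2 uses the activation values themselves. We do not claim that its layer passes the more conservative envelope test of Wei et al. The construction with $m+2$ units is explicit, while the sparsified one relies on an existence theorem.

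## Appendix B. Technical Conventions and Cited Results

For matrices, $\|\cdot\|$ is the operator norm. Inner products and orthogonality refer to the Frobenius norm $\|\cdot\|_F$. Implied constants are absolute, and $o(1)$ is uniform as $n\to\infty$.

**(F1) Sparsification** (Reis and Rothvoss, 2026, Theorem 1). For $U\in\mathbb R^{m\times n}$ and $0<\epsilon\le1$, there is a nonnegative diagonal matrix $S$ with $O(n/\epsilon^2)$ nonzero entries such that, for all $x$,

$$
(1-\epsilon)\|Ux\|_1\le\|SUx\|_1\le(1+\epsilon)\|Ux\|_1 .
$$

**(F2) Matrix sums** (Tropp, 2015, Theorem I). Let $Z=\sum_lZ_l$ be a sum of independent centered $n\times n$ matrices, with $n\ge2$. Put $v=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. Then

$$
\mathbb E\|Z\|=O\Bigl(\sqrt{v\log n}+\bigl(\mathbb E\max_l\|Z_l\|^2\bigr)^{1/2}\log n\Bigr).
$$

**(F3) Trace bound** (Ahlswede and Winter, 2002). For i.i.d. positive semidefinite operators $Z_1,\dots,Z_k$ in dimension $N$ and $\theta>0$,

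$$
\mathbb E\operatorname{tr}e^{-\theta\sum_lZ_l}\le N\,\|\mathbb Ee^{-\theta Z_1}\|^k .
$$

**(F4) Gaussian inequalities** (see Ledoux and Talagrand, 1991). Let $g$ be a standard Gaussian vector and $\Gamma$ a standard Gaussian $n\times k$ matrix.

- An $\ell$-Lipschitz function of $g$ differs from its mean by more than $a$ with probability at most $2e^{-a^2/(2\ell^2)}$.
- A polynomial $p$ of degree at most four satisfies $(\mathbb E\,p(g)^4)^{1/4}=O(\mathbb E|p(g)|)$.
- Every fixed matrix $M$ satisfies $\mathbb E\|M\Gamma\|\le\|M\|_F+\sqrt k\,\|M\|$.

## Appendix C. Proof of Sparse-Tube Recovery

**Sparsifying the tube.** The functions $g_i$ span a space of dimension at most $r+1\le2r$. Apply (F1) in that space with $\epsilon=\delta/4$, or keep all $m$ functions if that gives fewer terms. We obtain $D'=\sum_iw_i|g_i|$ with $w_i\ge0$ and $m'\le\min\{m,Cr/\delta^2\}$ nonzero terms, such that

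$$
D'\ge(1-\delta/4)D_A\ \text{ on }A,\qquad D'\le(1-3\delta/4)D_A\ \text{ on }R .
$$

Choose $\lambda>0$ with $\lambda q\ge D'$ on the compact set $E$, and put

$$
f=(1-\delta/2)D_A-D'+\lambda q_+ .
$$

Then $f\le-\delta D_A/4$ on $A$, and $f\ge\delta D_A/4$ on $R\cup E$.

**Counting units.** Let $\ell=\sum_iw_ig_i$, and choose $b$ with $\ell+b\ge0$ on $X=A\cup R\cup E$. Since $|t|=2t_+-t$,

$$
D'=2\sum_iw_i(g_i)_+-(\ell+b)_++b\qquad\text{on }X.
$$

Thus $f$ is a readout of $m'+2$ ReLU units on $X$. Pad the layer to width $h$ with zero units. Since $h\ge d$, matrices of rank $d$ are dense in $\mathbb R^{h\times d}$. A small perturbation therefore gives an injective map $T_0$ for which the same readout coefficients still give the required strict signs on $X$.

**Changing the activation.** For $\kappa>0$, the error $|\rho(\kappa t)/\kappa-t_+|$ is at most $a$ when $|t|\le a$. When $|t|\ge a$, it is at most $|t|\max\{\sigma(-\kappa a),1-\sigma(\kappa a)\}$. Hence it tends to zero uniformly on bounded sets as $\kappa\to\infty$. For large $\kappa$, the map $T=\kappa T_0$ recovers the instance with activation $\rho$.

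In the sample setting, the halfspace on which the readout is nonpositive retains $\rho(T(A))$ and admits at most $|B|-|E|-|R|$ competitors. The original optimum admits $|B|-|E|$, which gives the stated gain. The equality $s(T(A),T(B))=s(A,B)$ is the invariance of D-LSM under injective affine maps (Wei et al., 2026). $\square$

## Appendix D. Construction of Indistinguishable Spheres

Equality of projections will reduce to linear constraints on a matrix. These constraints may be arbitrarily ill-conditioned. We first balance them, and then satisfy them exactly with a matrix of low rank.

### D.1 Balancing a Space of Matrices

For a subspace $\mathcal L\subseteq\mathbb R^{n\times n}$ with orthonormal basis $(M_i)$, define

$$
G(\mathcal L)=\sum_iM_iM_i^\top,\qquad G'(\mathcal L)=\sum_iM_i^\top M_i .
$$

These matrices do not depend on the basis, increase with $\mathcal L$, and have trace $\dim\mathcal L$. Call $\mathcal L$ *$\Lambda$-balanced* if both are $\preceq\Lambda I$.

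Suppose $\mathcal L$ is $\Lambda$-balanced and a random $Z\in\mathcal L$ satisfies $\mathbb E\langle M,Z\rangle^2\le\beta\|M\|_F^2$ for all $M\in\mathcal L$. Then

$$
\mathbb EZZ^\top\preceq\beta\Lambda I,\qquad \mathbb EZ^\top Z\preceq\beta\Lambda I. \tag{2}
$$

Indeed, applying the hypothesis to each coordinate of $Z^\top w=\sum_i\langle M_i,Z\rangle M_i^\top w$ gives $\mathbb E\|Z^\top w\|^2\le\beta\sum_i\|M_i^\top w\|^2$. The same argument applies to $Zw$.

**Lemma D.1 (Balancing by contractions).** For every subspace $L\subseteq\mathbb R^{n\times n}$ and every $\Lambda>0$, there are symmetric matrices $0\preceq P,Q\preceq I$ such that $PLQ$ is $\Lambda$-balanced and

$$
\operatorname{rank}(I-P),\ \operatorname{rank}(I-Q)\le\frac{\dim L}{\Lambda}.
$$

*Proof.* Assume $L\ne0$ and fix a basis $(N_i)$. For $0<\tau<1$, minimize

$$
\Psi(P,Q)=\tfrac12\log\det\bigl(\langle PN_iQ,PN_{i'}Q\rangle\bigr)_{i,i'}-\Lambda\log|\det P|-\Lambda\log|\det Q|
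$$

over the compact set of pairs whose singular values lie in $[\tau,1]$. The objective is unchanged by an orthogonal factor on the left of $P$ or on the right of $Q$. So there is a minimizer $(P_\tau,Q_\tau)$ with both matrices symmetric positive definite. Put $G_\tau=G(P_\tau LQ_\tau)$.

For a unit vector $w$, replace $P_\tau$ by $(I-sww^\top)P_\tau$. A change of basis of $L$ adds a constant to $\Psi$, so we may compute with $(P_\tau N_iQ_\tau)$ orthonormal. The derivative of $\Psi$ at $s=0$ is then

$$
\Lambda-w^\top G_\tau w .
$$

If $w\perp\ker(P_\tau-\tau I)$, the perturbed matrix equals $\tau I$ on that kernel and preserves its orthogonal complement. Small $s>0$ is then feasible, so $w^\top G_\tau w\le\Lambda$.

If $w\perp\ker(I-P_\tau)$, small $s<0$ is feasible for the same reason, so $w^\top G_\tau w\ge\Lambda$. Taking the trace gives $\Lambda\operatorname{rank}(I-P_\tau)\le\dim L$.

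Let $\tau\to0$ along a sequence on which $P_\tau\to P$, $Q_\tau\to Q$, and orthonormal bases of $P_\tau LQ_\tau$ converge. The limiting basis spans a space $\mathcal L_0\supseteq PLQ$, and the rank bound passes to the limit.

Every vector $Pw$ is the limit of $(P_\tau-\tau I)w$, which is orthogonal to $\ker(P_\tau-\tau I)$. Hence the quadratic form of $G(\mathcal L_0)$ is at most $\Lambda$ on unit vectors in the range of $P$. The matrix $G(PLQ)\preceq G(\mathcal L_0)$ vanishes on $\ker P$, so $G(PLQ)\preceq\Lambda I$. The argument for $Q$ and $G'$ is symmetric. $\square$

### D.2 Exact Low-Rank Correction

**Lemma D.2 (Exact correction).** Let $\mathcal L\subseteq\mathbb R^{n\times n}$ be $\Lambda$-balanced, with $1\le\Lambda\le n^{1/6}$. Let $F\perp\mathcal L$ satisfy $\|F\|_F^2\le n$ and $\|F\|\le n^{1/11}$. Let $\Gamma$ be a standard Gaussian $n\times2k$ matrix, with $k=\lceil n^{3/5}\rceil$. With probability $1-o(1)$, there is $Y\in\mathbb R^{n\times2k}$ such that

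$$
Y\Gamma^\top\perp\mathcal L,\qquad \|Y-F\Gamma\|\le n^{3/8}.
$$

*Proof.* We split the columns into two halves, let each half correct the error of the other, and then remove the remaining error exactly.

Write $\Gamma=[\Gamma_1,\Gamma_2]$ and $S_a=\Gamma_a\Gamma_a^\top/k$ for $a=1,2$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Since $\operatorname{Var}(g^\top Ng)\le2\|N\|_F^2$ for standard Gaussian $g$, every fixed $M$ satisfies

$$
\mathbb E\|\Pi(M(S_a-I))\|_F^2\le\frac2k\sum_i\|M_i^\top M\|_F^2\le\frac{2\Lambda}k\|M\|_F^2. \tag{3}
$$

This estimate is valid for any number of columns $k$. Define

$$
B_a=\Pi(FS_a),\qquad \mathcal A_a:\mathcal L\to\mathcal L,\quad \mathcal A_aM=\Pi(MS_a).
$$

**Invertibility.** The operator $\mathcal A_1$ is the average of $k$ independent copies of the positive semidefinite operator $\mathcal Z:M\mapsto\Pi(Mgg^\top)$. We have $\mathbb E\mathcal Z=I$, and (3) with one column gives $\mathbb E\mathcal Z^2\preceq vI$ for $v=1+2\Lambda$. Therefore

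$$
\mathbb Ee^{-\theta\mathcal Z}\preceq(1-\theta+\theta^2v/2)I.
$$

By (F3) with $\theta=1/(2v)$ and Markov's inequality, $\mathcal A_1\succeq I/2$ fails with probability at most $n^2e^{-k/(8v)}=o(1)$.

**The correction.** On the event $\mathcal A_1\succeq I/2$, set

$$
U=(I-\mathcal A_1)B_2+(I-\mathcal A_2)B_1,\qquad N=\mathcal A_1^{-1}U,
$$

$$
Y=\bigl[(F-B_2-N)\Gamma_1,\ (F-B_1)\Gamma_2\bigr].
$$

Then $\Pi(Y\Gamma^\top)/k=U-\mathcal A_1N=0$. It remains to bound $N\Gamma_1$, $B_2\Gamma_1$, and $B_1\Gamma_2$.

**The term $N\Gamma_1$.** Since $\Pi F=0$, (3) gives $\mathbb E\|B_a\|_F^2\le2\Lambda n/k$. The halves are independent, so a second application of (3) gives $\mathbb E\|U\|_F^2\le16\Lambda^2n/k^2$. On the event above,

$$
\|N\Gamma_1\|_F^2=k\langle N,\mathcal A_1N\rangle\le2k\|U\|_F^2 .
$$

The right side has expectation at most $32\Lambda^2n/k=O(n^{11/15})$.

**The other two terms.** We have $kB_a=\sum_{l=1}^kZ_l$, where the matrices $Z_l=\Pi(Fg_lg_l^\top)$ are independent and centered. For $M\in\mathcal L$,

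$$
\mathbb E\langle M,Z_l\rangle^2\le2\|M^\top F\|_F^2\le2\|F\|^2\|M\|_F^2 .
$$

By (2), the variance parameter in (F2) is at most $2k\Lambda\|F\|^2$. Also, $\|Z_l\|_F^2$ is a polynomial of degree four in $g_l$ with mean at most $2\Lambda n$. By (F4),

$$
\mathbb E\max_l\|Z_l\|^2\le\bigl(k\,\mathbb E\|Z_1\|_F^8\bigr)^{1/4}=O(k^{1/4}\Lambda n).
$$

Independence of $B_2$ and $\Gamma_1$, followed by (F4) and (F2), now gives

$$
\begin{aligned}
\mathbb E\|B_2\Gamma_1\|&\le\mathbb E\|B_2\|_F+\sqrt k\,\mathbb E\|B_2\|\\
&=O\Bigl(\sqrt{\Lambda n/k}+\|F\|\sqrt{\Lambda\log n}+k^{-3/8}\sqrt{\Lambda n}\,\log n\Bigr)=O(n^{43/120}\log n).
\end{aligned}
$$

The same holds for $B_1\Gamma_2$. Both $11/30$ and $43/120$ are smaller than $3/8$, so Markov's inequality completes the proof. $\square$

### D.3 Proof of Proposition 3.4

For $b>0$ and $V\ge0$, let $e_b(V)$ be the mean absolute value of a Gaussian with mean $b$ and variance $V$. Put $\Theta=e_1-e_3$. Differentiation gives

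$$
\Theta'(V)=\frac{e^{-1/(2V)}-e^{-9/(2V)}}{\sqrt{2\pi V}}\in(0,1/4]\qquad(V>0),
$$

and $\Theta'(0)=0$. Define

$$
c_1=\tfrac12\min_{[1/4,\,10]}\Theta',\qquad \eta=c_1^2/36,\qquad \Lambda=K\Delta .
$$

**Step 1: the constraints.** Write $w_x$ and $w_y$ for the $x$- and $y$-blocks of $w\in\mathbb R^d$. Let

$$
L=\operatorname{span}\{w_y\widetilde w_x^\top:\ w,\widetilde w\in V_i,\ 1\le i\le h\}.
$$

Then $\dim L\le4h\le\eta n\Lambda$. Lemma D.1 gives $P,Q$ such that $\mathcal L=PLQ$ is $\Lambda$-balanced and

$$
\|I-P\|_F^2,\ \|I-Q\|_F^2\le\eta n. \tag{4}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

**Step 2: choosing $j,z,z'$.** Draw $j\in\{1,\dots,K\}$ and $z,z'\in\{\pm1\}^n$ independently and uniformly. Let $H_{vu}=z_vz'_u/\sqrt\Delta$ on $\mathcal E_j$, and $H_{vu}=0$ elsewhere. Then $\|H\|_F^2=n$ and $\|H\|\le\sqrt\Delta$. Put

$$
F=H-\Pi H,\qquad \Sigma=PFQ.
$$

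In particular, $F\perp\mathcal L$ and $\|F\|_F^2\le n$.

The entries of $H$ are centered and uncorrelated. Their variances are at most $1/\Lambda$ because the graphs are edge-disjoint. Thus $\mathbb E\|\Pi H\|_F^2\le\dim\mathcal L/\Lambda\le\eta n$.

Moreover, $\mathbb EHH^\top=\mathbb EH^\top H=I$. By (4), both $\mathbb E\|(I-P)H\|_F^2$ and $\mathbb E\|H(I-Q)\|_F^2$ are at most $\eta n$. Since

$$
\Sigma-H=-P(\Pi H)Q-(I-P)HQ-H(I-Q),
$$

we obtain $\mathbb E\|\Sigma-H\|_F\le3\sqrt{\eta n}$.

Conditionally on $j$ and $z'$, splitting $H$ into rows gives $H=\sum_vz_vH_v$ with fixed orthonormal matrices $H_v$. So $\Pi H=\sum_vz_v\Pi H_v$ has independent centered summands of norm at most one, and (2) applies to it with $\beta=1$. By (F2),

$$
\mathbb E\|F\|\le\sqrt\Delta+O\bigl(\sqrt{\Lambda\log n}+\log n\bigr)=o(n^{1/11}).
$$

For large $n$, Markov's inequality lets us fix $j,z,z'$ with

$$
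\|\Sigma-H\|_F\le6\sqrt{\eta n},\qquad \|F\|\le n^{1/11}. \tag{5}
$$

**Step 3: a gap between two Gaussian means.** For standard Gaussian $g\in\mathbb R^n$, define

$$
\psi_\pm(g)=D_j(0,Qg,\pm PFg,z,z'),\qquad \mu_\pm=\mathbb E\psi_\pm(g).
$$

Put $x=Qg$, $y=PFg$, $a_u=\operatorname{Var}x_u$, and $b_v=\operatorname{Var}y_v$. Then $a_u\le1$, $\sum_vb_v\le n$, and $\operatorname{Cov}(y_v,x_u)=\Sigma_{vu}$.

For an edge $e=(v,u)$, let $s_e=z_vz'_u$ and

$$
V_e^\pm=\operatorname{Var}(x_u\pm s_ey_v)=a_u+b_v\pm2s_e\Sigma_e .
$$

In (1), the term with $s=s_e$ has offset $z_v$, and the other term has offset $3z_v$. Hence

$$
\mu_\pm=\frac1{n\Delta}\sum_{e\in\mathcal E_j}\bigl(e_1(V_e^\pm)+e_3(V_e^\mp)\bigr).
$$

Subtracting,

$$
\mu_+-\mu_-=\frac1{n\Delta}\sum_e\bigl(\Theta(V_e^+)-\Theta(V_e^-)\bigr)=\frac4{n\Delta}\sum_e\theta_es_e\Sigma_e .
$$

Here $\theta_e\in[0,1/4]$ is the average of $\Theta'$ on the interval between $V_e^-$ and $V_e^+$, or its value if the interval is a point.

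Call $e$ *good* if $a_u\ge1/4$ and $b_v\le4$. For a good edge, the interval is contained in $[0,\infty)$ and has its midpoint in $[1/4,5]$. Its upper half therefore lies in $[1/4,10]$, so $\theta_e\ge c_1$.

If $a_u<1/4$, column $u$ of $I-Q$ has norm greater than $1/2$. By (4), this happens for at most $4\eta n\le n/4$ indices $u$. At most $n/4$ indices $v$ have $b_v>4$. By regularity, at least half of the edges are good.

Now $s_e\Sigma_e=\Delta^{-1/2}+s_e(\Sigma-H)_e$. Cauchy–Schwarz and (5) give

$$
\mu_+-\mu_-\ \ge\ \frac{2c_1}{\sqrt\Delta}-\frac{\|\Sigma-H\|_F}{\sqrt{n\Delta}}\ \ge\ \frac{c_1}{\sqrt\Delta}. \tag{6}
$$

The triangle inequality in (1) also gives $0\le\mu_\pm\le8$. Fix $t\in(0,4)$ by

$$
\sqrt7\,t+\frac{\mu_++\mu_-}{2}=10.
$$

**Step 4: from means to entire spheres.** As a function of $x$ or of $y$, $D_j$ is $(2/\sqrt n)$-Lipschitz. By (5), the functions $\psi_\pm$ are $4n^{-9/22}$-Lipschitz.

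Let $\Gamma$ be a standard Gaussian $n\times2k$ matrix. For each unit vector $\omega$, (F4) gives

$$
\Pr\bigl\{|\psi_\pm(\Gamma\omega)-\mu_\pm|>n^{-1/10}\bigr\}\le2\exp(-n^{34/55}/32).
$$

The unit sphere has a $(1/n)$-net of size at most $(3n)^{2k}=\exp(O(n^{33/55}\log n))$. Also, $\|\Gamma\|\le3\sqrt n$ with probability $1-o(1)$. A union bound shows that, with probability $1-o(1)$,

$$
\sup_{\|\omega\|=1}|\psi_\pm(\Gamma\omega)-\mu_\pm|\le2n^{-1/10}.
$$

Fix $\Gamma$ satisfying these bounds and the conclusion of Lemma D.2. With $Y$ from that lemma, set

$$
\xi^\pm(\omega)=(t,\ Q\Gamma\omega,\ \pm PY\omega,\ z,\ z'),
$$

with unused coordinates equal to zero. For every unit $\omega$,

$$
\bigl|D_j(\xi^\pm(\omega))-\sqrt7\,t-\mu_\pm\bigr|\le2n^{-1/10}+2n^{-1/8}.
$$

Since $\sqrt\Delta\le n^{1/12}$, the right side is at most $c_1/(6\sqrt\Delta)$ for large $n$. Together with (6) and the choice of $t$, this proves the inequality in part 1. All coordinates are $O(n^{1/2+1/11})$, so they lie in $[-d/2,d/2]$ for large $n$.

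**Step 5: equal projections.** For $w\in V_i$,

$$
w^\top\xi^\pm(\omega)=w^\top(t,0,0,z,z')+\bigl\langle\Gamma^\top Qw_x\pm Y^\top Pw_y,\ \omega\bigr\rangle .
$$

For all $w,\widetilde w\in V_i$,

$$
\langle Y^\top Pw_y,\ \Gamma^\top Q\widetilde w_x\rangle=\langle Y\Gamma^\top,\ Pw_y\widetilde w_x^\top Q\rangle=0 .
$$

As $w$ runs through a basis of $V_i$, the two families $\Gamma^\top Qw_x\pm Y^\top Pw_y$ thus have the same Gram matrix. They differ by an orthogonal map of $\mathbb R^{2k}$, and rotation invariance of $\omega$ proves part 2. $\square$

## Appendix E. Proofs of the Width Lower Bounds

### E.1 Compact Classes

We treat $K\le\delta^2d^{1/6}$ instances at once. Theorem 3.3 is the case $K=1$. Put

$$
c_2=(c_1/24)^2,\qquad \Delta=\lfloor c_2m_\delta/d\rfloor .
$$

Assume first that $\Delta\ge1$ and $n\ge n_0$. Then $3n\Delta\le m$. Since $d\le8n$, we also have $K\Delta\le c_2d^{1/6}\le n^{1/6}$.

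With $\gamma=c_1/(4\sqrt\Delta)$, take $q=t-d$, $E=\varnothing$, and

$$
A_j=[-d,d]^d\cap\{D_j\ge10+\gamma\},\qquad R_j=[-d,d]^d\cap\{D_j\le10-\gamma\}.
$$

These are tube instances with gap $\delta$, because

$$
1-\frac{10-\gamma}{10+\gamma}\ge\frac\gamma6=\frac{c_1}{24\sqrt\Delta}\ge\delta.
$$

Suppose a layer of width $h\le\eta nK\Delta/4$ recovers all of them. Apply Proposition 3.4 with $V_i$ spanned by the weight vector of unit $i$. Each unit has the same finite mean at $\xi^+(\omega)$ and $\xi^-(\omega)$, whatever its activation. So does the $j$th readout. But this readout is negative at every $\xi^+(\omega)\in A_j$ and positive at every $\xi^-(\omega)\in R_j$, a contradiction. Hence

$$
h>\frac{\eta nK\Delta}{4}\ge\frac{\eta c_2}{64}\,Km_\delta. \tag{7}
$$

Injectivity always forces $h\ge d$. If $n<n_0$, then $Km_\delta\le d^{7/6}=O(1)$. If $\Delta=0$, then $m_\delta<d/c_2$. For $K=1$, the bound $h\ge d$ covers both remaining cases. Together with Theorem 3.2, this proves Theorem 3.3 for compact classes. $\square$

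### E.2 Finite Samples for ReLU

Keep the parameters above, with $\Delta\ge1$ and $n\ge n_0$. Choose dense sequences in the open sets

$$
U_j^\pm=(-d,d)^d\cap\{\pm(D_j-10)>\gamma\}.
$$

In the $\nu$th sample for tube $j$, the targets are the first $\nu$ points of $U_j^+$ together with the vertices of $[-d,d]^d$. The competitors are the first $\nu$ points of $U_j^-$. All competitors lie in the convex hull of the targets, so $\{q\le0\}$ is optimal and $R=B$. This is an instance of the sample setting, and the guaranteed gain amounts to complete separation.

We show that (7) is necessary for some $\nu$. Suppose instead that, for every $\nu$, a ReLU layer of width $h=\lfloor\eta nK\Delta/4\rfloor$ recovers all $K$ samples.

**Freezing the activation pattern.** By homogeneity, assume each pre-activation $\ell_{\nu i}$ has a coefficient vector of norm one, including the bias. A zero unit can be replaced by an unused constant unit. Pass to a subsequence on which $\ell_{\nu i}\to\ell_i\ne0$ for all $i$. A *cell* is a nonempty set defined by prescribing a strict sign for every $\ell_i$. There are finitely many cells. They are open and cover $\mathbb R^d$ up to a null set.

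Apply Proposition 3.4 to the spaces spanned by the linear parts of $\ell_i$ and $\ell_{\nu i}$. On a further subsequence, the index $j$ is fixed and the resulting affine maps, which are bounded by part 1, converge: $\xi_\nu^\pm\to\xi^\pm$.

Write the $j$th readout as $f_\nu=a_{\nu0}+\sum_ia_{\nu i}(\ell_{\nu i})_+$, and define

$$
\widetilde f_\nu=a_{\nu0}+\sum_ia_{\nu i}\,\mathbf 1\{\ell_i>0\}\,\ell_{\nu i}.
$$

This function is affine on each cell. At any fixed point of a cell, it equals $f_\nu$ for all large $\nu$.

**Normalizing.** Let $S^\pm$ be the images of the unit sphere under $\xi^\pm$. They are compact subsets of $U_j^\pm$. Let $\mathcal C$ be the set of cells at distance zero from $S=S^+\cup S^-$. Choose $r>0$ so small that the $r$-neighborhoods of $S^\pm$ lie in $U_j^\pm$, and every cell outside $\mathcal C$ is farther than $2r$ from $S$.

Each cell in $\mathcal C$ contains a sample point. For large $\nu$, the affine pieces of $\widetilde f_\nu$ on $\mathcal C$ are therefore nonzero. Rescale $\widetilde f_\nu$ by a positive number so that the largest coefficient among these pieces has absolute value one.

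On a subsequence, the pieces converge to those of a function $f$ on $\bigcup\mathcal C$. At least one piece of $f$ is nonzero. By density of the samples, $f\le0$ on $U_j^+$ and $f\ge0$ on $U_j^-$ wherever it is defined.

**The contradiction.** Let $\zeta$ be uniform in the open ball of radius $r$, independently of $\omega$. Equality of projections is preserved by a common translation, so

$$
\mathbb E\widetilde f_\nu(\xi_\nu^+(\omega)+\zeta)=\mathbb E\widetilde f_\nu(\xi_\nu^-(\omega)+\zeta).
$$

For large $\nu$, these arguments lie almost surely in cells of $\mathcal C$, and so do their limits. Bounded convergence gives

$$
\mathbb Ef(\xi^+(\omega)+\zeta)=\mathbb Ef(\xi^-(\omega)+\zeta).
$$

The left integrand is nonpositive and the right one is nonnegative, so both vanish almost surely. The two laws are absolutely continuous, and every cell in $\mathcal C$ has positive mass under at least one of them. Each affine piece of $f$ thus vanishes on a set of positive volume and is zero. This contradicts the normalization, and completes the proof of Theorem 3.3. $\square$

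### E.3 Proof of Multiclass Recovery

For the upper bound, concatenate the $K$ ReLU layers from Appendix C. Then pad, perturb, and rescale the combined layer once.

For the lower bound, take $C_0=1/c_2$, so that $\Delta\ge1$. The bound is (7) when $n\ge n_0$, and is trivial otherwise.

It remains to combine the finite instances into one dataset. Appendices E.1 and E.2 remain valid if each instance is translated separately, since translating $\xi^+$ and $\xi^-$ together preserves equality of projections. Translate instance $j$ by $3dj$ in the $t$-direction. Let class $j$ consist of the targets of instance $j$ and the competitors of instance $j+1$, with indices taken modulo $K$.

The translated function $D_j$ exceeds $10+\gamma$ on all the other cubes. The competitors of instance $j$ belong to class $j-1$ and lie in the convex hull of class $j$. They are therefore exactly the recovery set of the $j$th one-vs-rest problem, for any optimal halfspace. A layer recovering all one-vs-rest instances recovers the original $K$ instances, so the lower bound applies. $\square$

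### E.4 Proof of Proposition 3.5

The upper bound is Theorem 3.2, and $h\ge d$ follows from injectivity. To prove $h\ge m$, work in a coordinate plane and take $m$ linear functions with pairwise nonparallel unit normals. Then $\{D_G\le1\}$ is a convex polygon with $2m$ vertices. Choose discs around the vertices so small that no line meets three of them.

In each disc, choose a segment whose midpoint is interior to the polygon and whose endpoints are outside it. Such a segment is obtained by taking one that touches the polygon only at the vertex, centered there, and shifting it slightly inward. Let $A$ consist of the endpoints and $B=R$ of the midpoints. Since $B\subseteq\operatorname{conv}(A)$, this is an instance of the sample setting, and its gap is positive.

A recovering readout is negative at both ends of each segment and positive at its midpoint. It is not affine on the segment, so some pre-activation changes sign there. One pre-activation can do this in at most two discs. Hence $2h\ge2m$. $\square$
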